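# Free Probability Bounds for Deformed Random Matrices in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that free probability gives upper bounds, with no error term, for the eigenvalues of complex deformed random matrices of any fixed size. For a sum of independently rotated Hermitian matrices, the expected largest eigenvalue is at most the edge of the free convolution of their spectra, each shifted by one place. For two summands the corresponding large deviation bound holds with prefactor one. For the deformed GUE and the signal-plus-noise model, the whole expected spectrum is majorized by the free prediction, with no shift.

## 1 Introduction

Free probability describes the spectrum of a deformed random matrix as the dimension tends to infinity. This paper shows that it also bounds that spectrum at each finite dimension, whatever the deformation.

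### 1.1 Models and some known results

Peng [Pen] studied a finite rank deformation of the GOE. He stratified the sphere and showed, by Slepian's lemma, that on each stratum the expected maximum of the quadratic form is at most the limiting eigenvalue $\lambda_\theta$. His argument needs Gaussian noise, and the union bound over strata makes it deteriorate with the rank. We ask how far exact bounds of this kind extend.

Our first model is $\sum_j U_jA_jU_j^*$, where the $A_j$ are Hermitian and the $U_j$ are independent Haar unitary matrices. Its limiting spectrum is a free convolution [Voi]. For the extreme eigenvalues see [CM] (convergence), [BBCF] (outliers), [Par] (quantitative bounds), [BES] (rigidity at a regular edge), [JP] (Tracy–Widom law) and [GM] (large deviations). These results are asymptotic or carry error terms.

Exact inequalities are known for a different object, the expected characteristic polynomial. Marcus, Spielman and Srivastava [MSS] bounded its largest root by the free edge. Leake and Ryder [LR] extended this to a submodularity inequality for largest roots, and conjectured versions for the other roots. Neither result controls the expected eigenvalues. An exact comparison with the classical convolution is given in [KM].

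Our other two models are the deformed GUE and the signal-plus-noise matrix. Bounds with error terms are in [BBvH], [AH] and, by Gaussian comparison, [CY]. For the largest eigenvalue of complex Wishart matrices, exact bounds follow from last passage percolation [Rai], [EJS]. O'Donnell and Wright [OW] bound expected sums of the longest rows of random Young diagrams, a discrete relative of the sums studied here.

### 1.2 Main results of this paper

Let $A^\uparrow$ be obtained from $A$ by replacing its smallest eigenvalue with a copy of its largest. Theorem 3.1 gives, for all dimensions and any number of summands,
$$
E\,\lambda_1\Big(\sum_j U_jA_jU_j^*\Big)\le \max\operatorname{supp}\big(\mu_{A_1^\uparrow}\boxplus\cdots\boxplus\mu_{A_m^\uparrow}\big).
$$
For two summands it also gives a tail bound with the Tracy–Widom exponent.

The source of this bound is Theorem 3.2. For independent unitarily invariant matrices, in the majorization order,
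$$
E\lambda(A+B+C)+E\lambda(C)\prec E\lambda(A+C)+E\lambda(B+C).
$$
This is a random matrix counterpart of the Leake–Ryder inequality, and it covers all the eigenvalues.

Theorem 3.3 concerns Gaussian noise. For every $k$ and every deformation, the expected sum of the $k$ largest eigenvalues is at most its free prediction.

## 2 Notation

The eigenvalues of an $n\times n$ Hermitian matrix $X$ form the vector $\lambda(X)$, with $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. Their empirical distribution is $\mu_X$. We put $S_k(X)=\lambda_1(X)+\dots+\lambda_k(X)$ and extend it to real $k\in[0,n]$ by linear interpolation.

For decreasing vectors, $x\prec y$ means that $x_1+\dots+x_k\le y_1+\dots+y_k$ for all $k$, with equality for $k=n$. A random matrix is *invariant* if its law is unchanged by unitary conjugation.

For a deterministic $A$, let $K_A:(0,\infty)\to(\lambda_1(A),\infty)$ be the inverse function of $z\mapsto\frac1n\operatorname{tr}(z-A)^{-1}$. The $R$-transform of $\mu_A$ is $R_A(w)=K_A(w)-1/w$. If $A$ has eigenvalues $a_1\ge\dots\ge a_n$, then $A^\uparrow$ has eigenvalues $a_1,a_1,a_2,\dots,a_{n-1}$. For $n=1$ we have $A^\uparrow=A$.

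Let $\mu$ be a finite compactly supported measure with decreasing quantile function $q$. For $k$ between $0$ and the total mass, put
$$
S_k(\mu)=\int_0^kq(s)\,ds=\min_y\Big\{ky+\int(s-y)_+\,d\mu(s)\Big\}.
$$
If $\mu$ has mass $n$, then $\gamma(\mu)$ is the vector with entries $\gamma_i=S_i(\mu)-S_{i-1}(\mu)$.

## 3 Statement of Main Results

**Theorem 3.1.** *Let $A_1,\dots,A_m$ be deterministic $n\times n$ Hermitian matrices, and let $U_1,\dots,U_m$ be independent Haar unitary matrices. Put*
$$
X=\sum_{j=1}^mU_jA_jU_j^*,\qquad \psi(w)=\frac{1-1/n}{w}+\sum_{j=1}^mR_{A_j^\uparrow}(w).
$$

*(i) For all $n$ and $m$,*
$$
E\lambda_1(X)\le\inf_{w>0}\psi(w)\le\max\operatorname{supp}\big(\mu_{A_1^\uparrow}\boxplus\cdots\boxplus\mu_{A_m^\uparrow}\big).
$$

*(ii) If $m=2$, then for all $w,s>0$ and all real $z$,*
$$
\log Ee^{ns\lambda_1(X)}\le n\int_w^{w+s}\psi(u)\,du,\qquad
P(\lambda_1(X)\ge z)\le\exp\Big(-n\int_w^{w+s}(z-\psi(u))\,du\Big).
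$$

No assumption is made on ranks, norms or the shape of the edge. Passing from $A$ to $A^\uparrow$ moves mass $1/n$.

Take $A_1$ of rank one with eigenvalue $\theta>0$. Let the spectrum of $A_2$ approach the semicircle law of variance $\sigma^2$, without outliers. Then $\inf\psi$ tends to $\theta+\sigma^2/\theta$ if $\theta>\sigma$, and to $2\sigma$ otherwise. This is Peng's $\lambda_\theta$.

The exponent in (ii) is the finite $n$ form of the rate function of [GM]. Suppose $\psi$ has a nondegenerate minimum at $w_0$, and replace $\psi$ by its Taylor parabola. At $z=\psi(w_0)+x(\psi''(w_0)/2)^{1/3}n^{-2/3}$ the best exponent is then $\frac43x^{3/2}$, which is that of the Tracy–Widom tail.

Bounds for $\lambda_i(X)$ follow by interlacing, after lowering the top $i-1$ eigenvalues of $A_1$.

**Theorem 3.2.** *Let $A,B,C$ be independent invariant random Hermitian matrices. There are random vectors $\Lambda_{ABC},\Lambda_C,\Lambda_{AC},\Lambda_{BC}$ on one probability space, distributed as $\lambda(A+B+C)$, $\lambda(C)$, $\lambda(A+C)$, $\lambda(B+C)$, such that almost surely*
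$$
\Lambda_{ABC}+\Lambda_C\prec\Lambda_{AC}+\Lambda_{BC}.
$$
*In particular, if the three norms are integrable, then for every $k$*
$$
ES_k(A+B+C)+ES_k(C)\le ES_k(A+C)+ES_k(B+C).\tag{3.1}
$$

So adding invariant noise can only reduce the mean effect of a deformation on $S_k$. By asymptotic freeness, (3.1) also gives an inequality for compactly supported probability measures:
$$
S_k(\mu_1\boxplus\mu_2\boxplus\mu_3)+S_k(\mu_3)\le S_k(\mu_1\boxplus\mu_3)+S_k(\mu_2\boxplus\mu_3),\qquad 0\le k\le1.
$$

**Theorem 3.3.** *Let $t>0$.*

*(i) Let $P$ be a deterministic $n\times n$ Hermitian matrix, and let $W$ be a GUE matrix with $E|W_{ij}|^2=t$. Let $\mu$ be $n$ times the free convolution of $\mu_P$ with the semicircle law of variance $nt$. Then*
$$
E\lambda(P+W)\prec\gamma(\mu).
$$

*(ii) Let $A$ be a deterministic complex $n\times N$ matrix with $n\le N$. Let $Y$ have i.i.d. centered complex Gaussian entries with $E|Y_{ij}|^2=t$. Let $\mu$ be the measure of mass $n$ whose Stieltjes transform $g(z)=\int(z-s)^{-1}d\mu(s)$ solves the Dozier–Silverstein equation*
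$$
g=\sum_{i=1}^n\Big(z(1-tg)-(N-n)t-\frac{\lambda_i(AA^*)}{1-tg}\Big)^{-1}.\tag{3.2}
$$
*Then*
$$
E\lambda\big((A+Y)(A+Y)^*\big)\prec\gamma(\mu).
$$

For (i), the proof gives an exact formula for the difference of the two sides; see (6.6). Gaussian concentration then yields, for integer $k$ and $x\ge0$,
$$
P\big(S_k(P+W)\ge S_k(\mu)+x\big)\le e^{-x^2/(2kt)}.
$$

The bound is accurate beyond the leading order. For $P=0$ and $t=1$, the right side $\gamma_1$ is $2\sqrt n-(\frac35(\frac{3\pi}2)^{2/3}+o(1))n^{-1/6}$. The constant is about $1.69$, and the true Tracy–Widom constant is about $1.77$.

Two examples with $n=2$ show the limits of Theorem 3.3.

- It fails for real noise. For the GOE with off-diagonal variance $1$, we have $E\lambda_1=\sqrt{\pi/2}>8\sqrt2/(3\pi)=\gamma_1$.
- It fails for Haar sums. For $A_1=A_2=\operatorname{diag}(1,-1)$, we have $E\lambda_1=4/3>4/\pi=\gamma_1$.

## 4 Outline of Proof

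The spectrum of a sum of invariant matrices is the scaling limit of the Robinson–Schensted shape of a concatenation of random words. Partial sums of a shape are maxima over families of monotone paths. Two families can be uncrossed by taking their pointwise minimum and maximum, and this proves Theorem 3.2.

We then choose $C$ of rank one. The shift $E\lambda_1(A+C)-E\lambda_1(C)$ acts as a finite dimensional $R$-transform of $A$, and (3.1) says that it is subadditive. An integration by parts bounds it by $R_{A^\uparrow}$, which gives Theorem 3.1(i).

For part (ii), we stratify according to the letter at which an optimal path passes from the first word to the second. A linear penalty separates the two words, so no union bound over strata is needed.

For Theorem 3.3, we add the noise continuously. At each time we compute the free prediction for $S_k$ from the current eigenvalues and the noise still to come. This process starts at $S_k(\mu)$ and ends at the random $S_k$. We show that it is a supermartingale. For the GUE, the sign of its drift comes down to $\sin3\varphi\le3\sin\varphi$ on $[0,\pi]$.

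## 5 Sums of Rotated Matrices: Proof of Theorem 3.1 and Theorem 3.2

### 5.1 An Inequality for Words

Let $\mathsf u$ be a word in the letters $1,\dots,n$, with letter $\mathsf u(x)$ at position $x$. Consider $k$ nondecreasing maps $\pi_1,\dots,\pi_k$ from the positions to $\{0,\dots,n+1\}$. Say that this family *hits* $x$ if $\pi_l(x)=\mathsf u(x)$ for some $l$.

Let $\ell_k(\mathsf u)$ be the largest possible number of hits. It equals the largest size of a union of $k$ weakly increasing subsequences. By Greene's theorem [Gre], [Ful], it is the sum of the first $k$ rows of the Robinson–Schensted shape $\operatorname{sh}(\mathsf u)$.

Sorting the values $\pi_l(x)$ at each $x$ preserves both monotonicity and the hits. So we may assume $\pi_1\ge\dots\ge\pi_k$.

The next lemma is a quadrangle inequality of the kind used in last passage percolation; compare [DZ].

**Lemma 5.1.** *For any words $\mathsf a,\mathsf b,\mathsf c$,*
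$$
\ell_k(\mathsf{acb})+\ell_k(\mathsf c)\le\ell_k(\mathsf{ac})+\ell_k(\mathsf{cb}),
$$
*with equality for $k=n$.*

*Proof.* Let $\pi$ be optimal for $\mathsf{acb}$. Let $\pi'$ be optimal for $\mathsf c$, and extend it by $0$ on $\mathsf a$ and by $n+1$ on $\mathsf b$. The families $\pi\wedge\pi'$ and $\pi\vee\pi'$ consist of nondecreasing maps.

The first family equals $0$ on $\mathsf a$, so it has at most $\ell_k(\mathsf{cb})$ hits. The second equals $n+1$ on $\mathsf b$, so it has at most $\ell_k(\mathsf{ac})$ hits.

Fix a position $x$ with letter $i$. If one of $\pi,\pi'$ hits $x$, then so does one of the new families. Suppose both do, say $\pi_l(x)=\pi'_{l'}(x)=i$. By symmetry assume $l\le l'$. Then $\pi'_l(x)\ge i$ and $\pi_{l'}(x)\le i$, so
$$
(\pi_l\wedge\pi'_l)(x)=i=(\pi_{l'}\vee\pi'_{l'})(x).
$$
Thus both new families hit $x$. Summing over $x$ proves the inequality. Finally, $\ell_n$ is the length of the word. ∎

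*Proof of Theorem 3.2.* Subtracting $\lambda_n(A)I$ from $A$ changes both sides by the same vector, and likewise for $B$ and $C$. We subtract these scalars and add them back at the end, so the matrices may be taken positive semidefinite.

Given their spectra and an integer $D$, let $\mathsf a,\mathsf b,\mathsf c$ be the independent random words of Proposition 8.1. Conditionally on the spectra, the four vectors
$$
D^{-1}\operatorname{sh}(\mathsf{acb}),\quad D^{-1}\operatorname{sh}(\mathsf c),\quad D^{-1}\operatorname{sh}(\mathsf{ac}),\quad D^{-1}\operatorname{sh}(\mathsf{cb})
$$
converge to the four required laws as $D\to\infty$. By Lemma 5.1 they satisfy the majorization, which is a closed condition. Any subsequential limit of their joint law with the spectra gives the coupling. ∎

### 5.2 Rank One Deformations

Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^n$, and put $C_w=\zeta\zeta^*/(nw)$. This matrix is invariant, and $E\lambda_1(C_w)=1/w$.

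**Lemma 5.2.** *For deterministic $A$ and $w,s>0$,*
$$
E\lambda_1(A+C_w)\le K_{A^\uparrow}(w),\qquad
\log Ee^{ns\lambda_1(A+C_{w+s})}\le n\int_w^{w+s}K_{A^\uparrow}(u)\,du.
$$

*Proof.* By continuity, assume $a_1>\dots>a_n$. Let $V_w$ be a random variable on $(a_1,\infty)$ with density
$$
\frac{1}{Z(w)}\,e^{-nwy}\prod_{l=1}^{n-1}(y-a_l).
$$

By Proposition 8.2, the conditional density of $\lambda_1(A+C_w)$ given the other eigenvalues is proportional to $e^{-nwy}\prod_{l\ge2}(y-\lambda_l)$ on $(a_1,\infty)$. Since $\lambda_l\le a_{l-1}$, each ratio $(y-a_{l-1})/(y-\lambda_l)$ increases with $y$. Hence $V_w$ stochastically dominates $\lambda_1(A+C_w)$.

Let $\bar y=EV_w$. The derivative of $(y-a_1)$ times the density of $V_w$ integrates to zero. This gives the equality in
$$
nw(\bar y-a_1)=1+\sum_{l=1}^{n-1}E\,\frac{V_w-a_1}{V_w-a_l}\le1+\sum_{l=1}^{n-1}\frac{\bar y-a_1}{\bar y-a_l}.
$$
The inequality is Jensen's, since each fraction is concave in $V_w$. Dividing by $n(\bar y-a_1)$ gives $w\le\frac1n\operatorname{tr}(\bar y-A^\uparrow)^{-1}$. Therefore $EV_w\le K_{A^\uparrow}(w)$, which proves the first claim.

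For the second claim,
$$
\log Ee^{nsV_{w+s}}=\log\frac{Z(w)}{Z(w+s)}=n\int_w^{w+s}EV_u\,du.\qquad∎
$$

### 5.3 The Expected Largest Eigenvalue

We prove Theorem 3.1(i). Apply (3.1) repeatedly with $k=1$ and $C=C_w$ independent of the $U_j$. With Lemma 5.2 this gives
$$
E\lambda_1(X+C_w)-\frac1w\le\sum_j\Big(E\lambda_1(A_j+C_w)-\frac1w\Big)\le\sum_jR_{A_j^\uparrow}(w).\tag{5.1}
$$
Testing $X+C_w$ on a top eigenvector of $X$ shows that $E\lambda_1(X+C_w)\ge E\lambda_1(X)+1/(nw)$. Hence $E\lambda_1(X)\le\psi(w)$.

Let $e$ be the right edge of the free convolution in the theorem, and let $g$ be its Stieltjes transform. Additivity of the $R$-transform gives, for large $z$,
$$
z=\frac1{g(z)}+\sum_jR_{A_j^\uparrow}(g(z)).
$$
Each $R_{A_j^\uparrow}$ is real analytic on $(0,\infty)$, and $g>0$ on $(e,\infty)$. So the identity holds for all $z>e$. Thus $\psi(g(z))\le z$ for all $z>e$, and $\inf\psi\le e$. ∎

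The middle expression in (5.1) involves no shift. It is the better bound when there are many summands of low rank.

### 5.4 The Upper Tail

We prove Theorem 3.1(ii). Adding scalars, assume $A_1,A_2\succeq0$. Let $\mathsf a,\mathsf b,\mathsf c$ be the words of Proposition 8.1 for $A_1$, $A_2$ and $C=C_{w+s}$.

Let $D\xi_k$ be the length of a longest weakly increasing subsequence of $\mathsf a$ using only letters $\le k$. Let $D\xi'_k$ be the same for $\mathsf b$ and letters $\ge k$. The word $\mathsf c$ is a single row, and we let $De_l$ be the number of its letters equal to $l$.

As $D\to\infty$, the vector $(e_l)$ converges in law to $|\zeta|^2/(n(w+s))$ times a uniform point of the simplex. Its limiting entries are therefore i.i.d. exponential with rate $n(w+s)$.

Split an increasing subsequence of a concatenation where it passes from one word to the other. Along a subsequence $D\to\infty$, we obtain independent vectors $\xi,\xi',e$ such that
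$$
\begin{aligned}
\lambda_1(X)&\overset d=\max_k(\xi_k+\xi_k'),\\
\lambda_1(A_1+C)&\overset d=\max_k\Big(\xi_k+\sum_{l\ge k}e_l\Big),\\
\lambda_1(A_2+C)&\overset d=\max_k\Big(\xi'_k+\sum_{l\le k}e_l\Big).
\end{aligned}
$$

Define $c$ by $e^{nsc}=Ee^{nse_1}=(w+s)/w$, and put
$$
M=\max_k\big(\xi_k+(n-k+1)c\big),\qquad M'=\max_k\big(\xi'_k+kc\big).
$$
These two variables are independent, and $\max_k(\xi_k+\xi'_k)\le M+M'-(n+1)c$.

The index attaining $M$ is independent of $e$. Using this index in the second identity and averaging over $e$ gives
$$
Ee^{nsM}\le Ee^{ns\lambda_1(A_1+C)}.
$$
The same holds for $M'$ and $A_2$. By Lemma 5.2,
$$
\log Ee^{ns\lambda_1(X)}\le n\int_w^{w+s}\big(K_{A_1^\uparrow}+K_{A_2^\uparrow}\big)(u)\,du-(n+1)\int_w^{w+s}\frac{du}u=n\int_w^{w+s}\psi(u)\,du.
$$
The tail bound follows from Markov's inequality. ∎

The use of an exponential boundary column with a tilted rate is borrowed from [Rai] and [EJS].

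## 6 Gaussian Noise: Proof of Theorem 3.3

The two sides of each majorization have the same total. Both are continuous in $k$ and in the deformation. So we fix a **non-integer** $k\in(0,n)$. We also assume that the initial eigenvalues are distinct, and positive in case (ii).

### 6.1 Differentiating the Free Spectrum

Let $\mu_{x,\tau}$ be the measure in Theorem 3.3 for initial eigenvalues $x=(x_1,\dots,x_n)$ and variance $\tau>0$. Let $g$ be its Stieltjes transform and $\rho$ its density. Put
$$
\Phi(x,\tau)=S_k(\mu_{x,\tau}),\qquad b_i=\frac1{\omega-x_i},\qquad G=\sum_ib_i.
$$

By Proposition 8.3, the subordination function $\omega=\omega(z)$ satisfies $z=Z(\omega)$, where
$$
\begin{aligned}
&\text{(i)}\quad Z=\omega+\tau G, && g=G;\\
&\text{(ii)}\quad Z=\kappa(\omega\kappa+\nu\tau), && g=G/\kappa,\qquad\kappa=1+\tau G,\quad\nu=N-n.
\end{aligned}
$$

On the upper half-plane, the potential $L(z)=\int\log(z-s)\,d\mu_{x,\tau}(s)$ is
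$$
\begin{aligned}
&\text{(i)}\quad L=\sum_i\log(\omega-x_i)+\frac{(z-\omega)^2}{2\tau};\\
&\text{(ii)}\quad L=\sum_i\log(\omega-x_i)+\frac{z(\kappa-1)^2}{\tau\kappa^2}-\nu\Big(\log\kappa-1+\frac1\kappa\Big).
\end{aligned}\tag{6.1}
$$
To check (i), note that the right side is stationary in $\omega$. To check (ii), substitute $\omega=z/\kappa^2-\nu\tau/\kappa$ and treat $\kappa$ as a free variable. The $\kappa$-derivative is
$$
\Big(\frac{2z}{\kappa^3}-\frac{\nu\tau}{\kappa^2}\Big)\Big(\frac{\kappa-1}\tau-G\Big)=0.
$$
In both cases the $z$-derivative is then $g$, and the expression is $n\log z+o(1)$ at infinity. This proves (6.1).

Write $\partial_i=\partial/\partial x_i$. Stationarity also gives
$$
\partial_iL=-b_i,\qquad
\partial_\tau L=\begin{cases}-G^2/2&\text{in (i)},\\-\omega G^2-\nu G&\text{in (ii)}.\end{cases}\tag{6.2}
$$

Let $F(y)=\mu_{x,\tau}((y,\infty))=\frac1\pi\operatorname{Im}L(y+i0)$, and choose $y$ with $F(y)=k$. In case (ii), $y>0$. If $\omega(y)$ were real, (6.1) would make $F(y)$ an integer. Hence
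$$
\eta:=\operatorname{Im}\omega(y)>0.
$$
Put $r_i=|b_i|$, evaluated at $y$. In Sections 6.2 and 6.3 we check that $\rho(y)>0$ and $Z'(\omega(y))\ne0$. By the implicit function theorem, $L$ is then jointly analytic in $(z,x,\tau)$ near $z=y$, and $y$ and $\Phi$ are smooth functions of $(x,\tau)$.

Let $\mathcal A$ be the generator of the eigenvalue process (Proposition 8.4). Its second order part is $\sum_i\sigma_i\partial_i^2$, with $\sigma_i=\frac12$ in (i) and $\sigma_i=x_i$ in (ii). Put $\mathcal D=\partial_\tau-\mathcal A$.

**Lemma 6.1.** *Suppose $\mathcal DL=-\frac\tau3\partial_zJ$, where $J$ is a rational function of $\omega$ with real coefficients. Then*
$$
\mathcal D\Phi=\frac\tau{3\pi}\operatorname{Im}J(y)+\frac{\eta^2}{\pi^2\rho(y)}\sum_i\sigma_ir_i^4.\tag{6.3}
$$

*Proof.* Fix a real $y_0$ to the right of the support. Integrating along a path in the upper half-plane,
$$
H(y):=\int(s-y)_+\,d\mu_{x,\tau}(s)=\frac1\pi\operatorname{Im}\int_y^{y_0}L(z)\,dz.
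$$
The integrand is jointly analytic near the whole path, and $J(y_0)$ is real. So at fixed $y$ we have $\mathcal DH=\frac\tau{3\pi}\operatorname{Im}J(y)$.

Now $\Phi=\min_y(ky+H(y))$, with $\partial_yH=-F$ and $\partial_y^2H=\rho$. Hence $\Phi$ has the same first derivatives as $H$, and
$$
\partial_i^2\Phi=\partial_i^2H-\frac{(\partial_iF)^2}\rho.
$$
By (6.2), $\partial_iF=\eta r_i^2/\pi$. This gives (6.3). ∎

We will use the following identities at $y$, where $u=\operatorname{Re}\omega$:
$$
\begin{aligned}
\operatorname{Re}b_i^2&=r_i^2(1-2\eta^2r_i^2),&
\operatorname{Im}b_i^2&=-2\eta(u-x_i)r_i^4,\\
\operatorname{Re}b_i^3&=(u-x_i)r_i^4(1-4\eta^2r_i^2),&
\operatorname{Im}b_i^3&=-\eta r_i^4(3-4\eta^2r_i^2).
\end{aligned}\tag{6.4}
$$

### 6.2 The Deformed GUE

Since $Z(\omega(y))$ is real, $\tau\sum_ir_i^2=1$. Therefore
$$
\rho(y)=\frac\eta{\pi\tau}>0,\qquad\operatorname{Re}Z'=2\tau\eta^2\sum_ir_i^4>0.
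$$

Write $\omega'=\partial_z\omega$. Differentiating $Z(\omega)=z$ gives $\partial_i\omega=-\tau b_i^2\omega'$, so $\partial_i^2L=-b_i^2-\tau b_i^4\omega'$. Since $(b_i-b_l)/(x_i-x_l)=b_ib_l$,
$$
\mathcal AL=-\frac{G^2}2-\frac\tau2\omega'\sum_ib_i^4.
$$
By (6.2), Lemma 6.1 applies with $J=\frac12\sum_ib_i^3$. Using (6.4),
$$
\mathcal D\Phi=\frac{\tau\eta}{6\pi}\sum_i\big(-3r_i^4+4\eta^2r_i^6\big)+\frac{\tau\eta}{2\pi}\sum_ir_i^4=\frac{2\tau\eta^3}{3\pi}\sum_ir_i^6\ge0.\tag{6.5}
$$

### 6.3 Signal Plus Noise

Put
$$
h_j=\sum_ix_ib_i^j,\qquad m_j=\sum_ix_ir_i^j,\qquad\alpha=\omega\kappa=\omega+\tau n+\tau h_1,\qquad\beta=\alpha+\nu\tau.
$$
Then $Z=\kappa\beta=\alpha\beta/\omega$ and $d\alpha/d\omega=1-\tau h_2$.

**The point $y$.** Here $\operatorname{Im}\kappa<0$, and $g=(1-1/\kappa)/\tau$. So $\rho(y)>0$. From $\beta=y/\kappa$ we get
$$
\eta(1-\tau m_2)=\operatorname{Im}\alpha=\operatorname{Im}\beta=\pi\tau y\rho(y)>0.
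$$
Let $Q=\operatorname{Re}(\alpha+\beta)$. The imaginary part of $y\omega=\alpha\beta$ gives $y=(1-\tau m_2)Q$. Hence
$$
1-\tau m_2>0,\qquad Q>0,\qquad\rho(y)=\frac\eta{\pi\tau Q}.
$$
Moreover $\omega Z'=(1-\tau h_2)(\alpha+\beta)-y$. Since
$$
\operatorname{Re}(1-\tau h_2)=1-\tau m_2+2\tau\eta^2m_4>1-\tau m_2,
$$
the product $(1-\tau h_2)(\alpha+\beta)$ has modulus greater than $y$. So $Z'\ne0$.

**The drift.** In this case $\partial_i\omega=-\tau(\alpha+\beta)b_i^2\omega'$. We use the identities $x_ib_i=\omega b_i-1$ and $(x_ib_i-x_lb_l)/(x_i-x_l)=\omega b_ib_l$. They give
$$
\mathcal AL=-\omega G^2-\nu G-\tau(\alpha+\beta)h_4\,\omega'.
$$
Since $dh_j/d\omega=-jh_{j+1}$, the function
$$
J=(\alpha+\beta)h_3+h_2-\frac\tau2h_2^2
$$
satisfies $dJ/d\omega=-3(\alpha+\beta)h_4$. So Lemma 6.1 applies. The last term of (6.3) equals $\tau\eta Qm_4/\pi$.

At $y$ we have
$$
\operatorname{Im}J=Q\operatorname{Im}h_3+2\eta(1-\tau m_2)\operatorname{Re}h_3+(1-\tau\operatorname{Re}h_2)\operatorname{Im}h_2.
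$$
Substitute (6.4) here and in (6.3). The terms without a factor $\eta^3$ cancel, leaving
$$
\mathcal D\Phi=\frac{4\tau\eta^3}{3\pi}\Big\{\sum_ix_ir_i^6\big[Q-2(1-\tau m_2)(u-x_i)\big]-\tau m_4\sum_ix_i(u-x_i)r_i^4\Big\}.
$$

**Its sign.** We have $\operatorname{Re}\alpha=u(1-\tau m_2)+\tau|\omega|^2\sum_lr_l^2$. So the square bracket equals
$$
\nu\tau+2(1-\tau m_2)x_i+2\tau|\omega|^2\sum_lr_l^2.
$$
The first two terms are nonnegative. To prove $\mathcal D\Phi\ge0$, it therefore suffices to show that
$$
m_4\sum_ix_i(u-x_i)r_i^4\le2|\omega|^2m_6\sum_lr_l^2.
$$

This is clear if $u\le0$. Suppose $u>0$, and put $I=\{i:x_i\le2u\}$ and $m'=\sum_{i\in I}x_ir_i^4$. The left side is at most
$$
um'm_4=u\,m'^2+um'\sum_{i\notin I}x_ir_i^4.
$$
By the Cauchy–Schwarz inequality,
$$
u\,m'^2\le u\,m_6\sum_{i\in I}x_ir_i^2\le2|\omega|^2m_6\sum_{i\in I}r_i^2.
$$
For $i\in I$ we have $|\omega-x_i|\le|\omega|$, so $m'\le|\omega|^2m_6$. For $i\notin I$ we have $x_ir_i^2\le x_i/(x_i-u)^2\le2/u$. Hence
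$$
um'\sum_{i\notin I}x_ir_i^4\le2|\omega|^2m_6\sum_{i\notin I}r_i^2.
$$
Adding the two bounds proves $\mathcal D\Phi\ge0$.

### 6.4 End of the Proof

Run the noise as a Brownian motion, and let $x(s)$ be the eigenvalues at time $s$. By Itô's formula,
$$
\Phi(x(s),t-s)+\int_0^s\mathcal D\Phi(x(s'),t-s')\,ds'
$$
is a local martingale on $[0,t)$. The process $\Phi(x(s),t-s)$ starts at $S_k(\mu)$. As $s\to t$, it tends to $S_k$ of the random matrix.

In case (ii), $\Phi\ge0$ and $\mathcal D\Phi\ge0$. Fatou's lemma then gives the theorem.

In case (i), $b_i$ as a function of $z$ is the Stieltjes transform of a probability measure. By (6.2), $\partial_i\Phi$ is the mass that this measure gives to $(y,\infty)$. So $0\le\partial_i\Phi\le1$, and the local martingale is a martingale.

We also have $|\Phi|\le k(\max_i|x_i|+2\sqrt{nt})$. Letting $s\to t$ and using (6.5), we obtain
$$
S_k(\mu)-ES_k(P+W)=\frac2{3\pi}\int_0^t(t-s)\,E\sum_i\frac{(\operatorname{Im}\omega_s)^3}{|\omega_s-x_i(s)|^6}\,ds\ \ge0.\tag{6.6}
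$$
Here $\omega_s$ is the point $\omega(y)$ for the parameters $(x(s),t-s)$. ∎

## 7 Summary

Free probability bounds the expected largest eigenvalue of a sum of rotated matrices in every dimension, after a shift by one place. For two summands it bounds the whole upper tail. With complex Gaussian noise it bounds every expected partial sum of eigenvalues, with no shift.

Several questions remain open. We do not know whether the shift in Theorem 3.1 can be removed, or whether its tail bound holds for more than two summands. Our proofs of Theorems 3.1 and 3.2 do not cover the orthogonal group. We have also not proved Theorem 3.3 for sample covariance matrices with a general population covariance.

## 8 Appendix

The following known facts are used above. The first is a form of Heckman's theorem [Hec]; see [BBO] for its continuous path version.

**Proposition 8.1.** *Let $A_1,\dots,A_m\succeq0$. Let $\mathsf a_j$ be the row reading word of a uniformly random semistandard tableau with entries in $\{1,\dots,n\}$ and shape $\lfloor D\lambda(A_j)\rfloor$, chosen independently. As $D\to\infty$, the vector $D^{-1}\operatorname{sh}(\mathsf a_1\cdots\mathsf a_m)$ converges in law to $\lambda(\sum_jU_jA_jU_j^*)$.*

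*Proof.* Let $\chi_\Lambda$ be the Schur polynomial of shape $\Lambda$, divided by its value at $(1,\dots,1)$. The Littlewood–Richardson rule for products of tableaux [Ful, Chapter 5] gives
$$
E\chi_{\operatorname{sh}(\mathsf a_1\cdots\mathsf a_m)}=\prod_j\chi_{\operatorname{sh}(\mathsf a_j)}.
$$
By the Weyl and Harish-Chandra formulas, for real diagonal $\Theta$,
$$
\chi_\Lambda(e^{i\Theta/D})=\int e^{i\operatorname{tr}(\Theta U\operatorname{diag}(\Lambda/D)U^*)}\,dU+o(1),
$$
uniformly for bounded $\Lambda/D$. So the invariant matrix with spectrum $D^{-1}\operatorname{sh}(\mathsf a_1\cdots\mathsf a_m)$ has a characteristic function converging to that of $\sum_jU_jA_jU_j^*$. ∎

**Proposition 8.2.** *If $A$ has eigenvalues $a_1>\dots>a_n$, then $\lambda(A+C_w)$ has density proportional to*
$$
e^{-nw\sum_l\lambda_l}\prod_{i<l}(\lambda_i-\lambda_l)\qquad\text{on}\quad\lambda_1>a_1>\lambda_2>\dots>\lambda_n>a_n.
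$$

*Proof.* In an eigenbasis of $A$, the numbers $e_i=|\zeta_i|^2/(nw)$ are i.i.d. exponential with rate $nw$, and
$$
\prod_l\frac{z-\lambda_l}{z-a_l}=1-\sum_i\frac{e_i}{z-a_i}.
$$
This identity is a bijection between positive vectors $e$ and interlacing vectors $\lambda$, with $\sum e_i=\sum\lambda_l-\sum a_l$. By Cauchy's determinant formula, the Jacobian of $\lambda\mapsto e$ is $\prod_{i<l}(\lambda_i-\lambda_l)/(a_i-a_l)$. ∎

**Proposition 8.3** ([Bia], [DS]). *The measures $\mu_{x,\tau}$ have locally uniformly bounded supports and depend continuously on $(x,\tau)$, including at $\tau=0$. For $\tau>0$ they have densities, and $g$ extends continuously to $\mathbb R$ in case (i) and to $(0,\infty)$ in case (ii). The function*
$$
\omega=z-\tau g\ \text{ in (i)},\qquad\omega=z(1-\tau g)^2-\nu\tau(1-\tau g)\ \text{ in (ii)}
$$
*maps the upper half-plane into itself and satisfies the equations of Section 6.1.*

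In case (ii), those equations are (3.2) rewritten with $\kappa=1/(1-\tau g)$. There is no atom at $0$: an atom would force $\kappa\to0$ and $\omega\to\infty$ as $z\to0$, contradicting $\kappa=1+\tau G$. When all $x_i>0$, the same relation shows that $\kappa$ is finite and nonzero on $(0,\infty)$.

**Proposition 8.4** ([Dys], [KO]). *Let the noise in Theorem 3.3 be a Brownian motion with variance $s$ at time $s$. Eigenvalues that start distinct, and positive in case (ii), remain so. They form a diffusion with generator*
$$
\begin{aligned}
&\text{(i)}\quad\mathcal A=\sum_i\Big(\frac12\partial_i^2+\sum_{l\ne i}\frac1{x_i-x_l}\partial_i\Big);\\
&\text{(ii)}\quad\mathcal A=\sum_i\Big(x_i\partial_i^2+\Big(\nu+1+\sum_{l\ne i}\frac{2x_i}{x_i-x_l}\Big)\partial_i\Big).
\end{aligned}
$$
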